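\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\tY}{\widetilde{\mathbf{Y}}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
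\newcommand{\svd}{\mathsf{svd}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{One Branch Exchange Bounds the Duality Gap of\\ Multi-Branch Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Shao and Salakhutdinov proved that a neural network with $I$ branches, trained with a variant of the hinge loss under a regularization constraint, has normalized duality gap at most $2/I$. Their proof combines the convex-hull description of the dual value, the Shapley--Folkman lemma and Carath\'eodory's theorem. We give a short proof that needs none of the three, and no minimax theorem or linear program in their place. We maximize one ratio, change one branch of the maximizer, and interpolate. Under the same hypotheses, this gives the sharp bound $1/I$. We also derive their second theorem, strong duality for deep linear networks, from a single identity for the difference between the primal and dual objectives.
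\end{abstract}

\section{Introduction}

Many neural networks compute their output by averaging several sub-networks, called branches. Training such a network is a non-convex problem, and one measure of its distance from a convex problem is the gap between its optimal value and that of its Lagrangian dual. The main theorem of Zhang, Shao and Salakhutdinov~\cite{ZSS} bounds this gap by $2/I$ times the non-convexity of the worst branch, where $I$ is the number of branches. The depths, the continuous activation functions and the data distribution are unrestricted.

Since the work of Aubin and Ekeland~\cite{AE}, the usual proof of such a bound has had two substantial stages. First all branches are convexified, and a duality theorem identifies the value of the convexified problem with the dual value. Then a dimension count shows that the convexification can be undone in all but a few branches. For the problem of~\cite{ZSS} both stages can be skipped, for the following reason: \emph{at a suitable multiplier, the infeasible network with the smallest Lagrangian can be improved by changing one branch, and so that change makes it feasible.}

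\head{Our Contributions.} The contribution of this paper is a simpler proof of each of the two theorems in~\cite{ZSS}.

First, we prove the multi-branch bound under its original hypotheses, for population and empirical risks (Theorem~\ref{thm:branch}). The only outside facts used are Fatou's lemma and the extreme value theorem. The proof yields the constant $1$ in place of $2$. This saving is already known in separable optimization~\cite{UB,BT}; here it takes no additional work.

Second, we prove strong duality for deep linear networks by writing the primal objective minus the dual objective as a sum of two non-negative terms (Theorem~\ref{thm:linear}). No upper bound on the regularization parameter is needed.

\head{Notation.} Let $[I]=\{1,\dots,I\}$ and $a_+=\max(a,0)$. A matrix $\M$ has singular values $\sigma_1(\M)\ge\sigma_2(\M)\ge\cdots$, operator norm $\|\M\|$, Frobenius norm $\|\M\|_F$, Schatten norm $\|\M\|_{\cS_H}=(\sum_j\sigma_j^H(\M))^{1/H}$, row space $\Row(\M)$ and pseudo-inverse $\M^\dag$. The trace inner product is $\langle\cdot,\cdot\rangle$. A skinny SVD omits the zero singular values. A truncation $\svd_k(\M)$ keeps the $k$ leading terms of an SVD of $\M$; it is unique unless $\sigma_k(\M)=\sigma_{k+1}(\M)>0$.

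\section{Duality Gap of Multi-Branch Networks}

We begin with the setting of~\cite[Section~2]{ZSS}.

\head{Network Setup.} Branch $i\in[I]$ has parameters $\w_{(i)}$ in a convex set $\cW_i\subseteq\R^{p_i}$ with $p_i\ge1$, a real output $f_i(\w_{(i)};\x)$, and a convex regularizer $h_i:\cW_i\to\R$. For $\w\in\cW:=\cW_1\times\dots\times\cW_I$, a label $y\in\{-1,+1\}$ and a fixed $\tau>0$, the network output and the $\tau$-hinge loss are
\[
f(\w;\x)=\frac1I\sum_{i=1}^I f_i(\w_{(i)};\x),\qquad
\ell_\tau(\w;\x,y)=\Big(1-\frac{y f(\w;\x)}{\tau}\Big)_+ .
\]
Expectations are over $(\x,y)\sim\cP$. As in~\cite{ZSS}, the branch risks
\[
g_i(\z):=\bbE\Big[1-\frac{y f_i(\z;\x)}{\tau}\Big],\qquad \z\in\cW_i,
\]
are understood to be finite, and $\tau$ exceeds every margin.

\begin{assumption}[Parameter $\tau$]\label{ass:tau}
For every $\w\in\cW$, almost surely $y f(\w;\x)<\tau$.
\end{assumption}

\head{Primal and Dual Problems.} Given a budget $K$, the two optimal values are
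\begin{align*}
\inf(\mathbf P)&:=\inf\Big\{\bbE\,\ell_\tau(\w;\x,y):\ \w\in\cW,\ \frac1I\sum_{i=1}^I h_i(\w_{(i)})\le K\Big\},\\
\sup(\mathbf D)&:=\sup_{\lambda\ge0}\ \{\cQ(\lambda)-\lambda K\},\qquad
\cQ(\lambda):=\inf_{\w\in\cW}\Big\{\bbE\,\ell_\tau(\w;\x,y)+\frac\lambda I\sum_{i=1}^I h_i(\w_{(i)})\Big\}.
\end{align*}
The non-convexity of branch $i$ is measured by comparing two functions of $\z\in\cW_i$:
\begin{align*}
\widehat f_i(\z)&:=\inf\{g_i(\z'):\ \z'\in\cW_i,\ h_i(\z')\le h_i(\z)\},\\
\widetilde f_i(\z)&:=\inf\Big\{\sum_{j=1}^{p_i+1}a^j g_i(\z^j):\ \z=\sum_{j=1}^{p_i+1}a^j\z^j,\ \z^j\in\cW_i,\ a^j\ge0,\ \sum_{j=1}^{p_i+1}a^j=1\Big\}.
\end{align*}
Put $\Delta_i:=\sup_{\z\in\cW_i}\{\widehat f_i(\z)-\widetilde f_i(\z)\}$ and $\Delta_{worst}:=\max_{i\in[I]}\Delta_i$.

\begin{theorem}\label{thm:branch}
Let each $\cW_i$ be compact, let $f_i(\cdot\,;\x)$ and $h_i$ be continuous, and let the primal problem be feasible. Under Assumption~\ref{ass:tau},
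\[
0\le\inf(\mathbf P)-\sup(\mathbf D)\le\frac{\Delta_{worst}}{I}.
\]
\end{theorem}

Division by $\Delta_{worst}$, when it is non-zero, gives~\cite[Theorem~1]{ZSS} with $1/I$ in place of $2/I$. The empirical risk is the case where $\cP$ is the empirical distribution of a sample. We do not assume that a strictly feasible point exists or that the dual supremum is attained. The complete proof is in Appendix~\ref{app:branch}.

\head{Related Works.} The proof in~\cite{ZSS} follows Aubin and Ekeland~\cite{AE} and Bertsekas and Sandell~\cite{BS}. It quotes a formula for $\sup(\mathbf D)$ as a minimum over the convex hull of a Minkowski sum, applies the Shapley--Folkman lemma~\cite{Starr} and Carath\'eodory's theorem, and then rounds two exceptional branches. The lemma has a short proof from the conic Carath\'eodory theorem~\cite{Zhou}, and Dubois-Taine and d'Aspremont~\cite{DA} give a compact account of this route. Dey and Xu~\cite{DX} prove the lemma through faces of convex sets. For $m$ linear constraints, Udell and Boyd~\cite{UB} reduce the number of exceptional terms from $m+1$ to $m$ using extreme points, and Bi and Tang~\cite{BT} recover this from a refined Shapley--Folkman lemma. The shortest earlier argument we know for a single budget is the linear programming version of the method, as written for a bidding problem by Yang, Kumar and Kroer~\cite[Proposition~A.1]{YKK}. It applies Sion's minimax theorem, passes to a finite linear program, and counts the positive coordinates of an optimal vertex. Each of these gap estimates needs both a duality theorem for the convexified problem and a sparse solution of it. Our proof needs neither, and retains only the final rounding, for one branch.

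The closest idea comes from Lagrangian relaxation in combinatorial optimization. Ravi and Goemans~\cite{RG}, for example, take an optimal multiplier and move through the minimizers of the Lagrangian until two adjacent ones lie on opposite sides of the budget. We also look for such an adjacent pair. To follow their route here, one would have to produce minimizers on both sides of the budget, walk from one to the other, and treat separately the cases where the optimal multiplier is zero or does not exist (see Section~\ref{sec:examples}). We instead take the multiplier to be an extremal ratio. That device is familiar from fractional programming~\cite{Dink} and from the one-dimensional step of the Hahn--Banach theorem. What we have not seen elsewhere is its use at a level strictly above the dual value, where a single exchange produces the pair and those cases do not arise.

\section{Strong Duality of Deep Linear Networks}

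We turn to the second theorem of~\cite{ZSS}, which is independent of the first.

\head{Network Setup.} Fix data $\X\in\R^{d_0\times n}$, labels $\Y\in\R^{d_H\times n}$ and a depth $H\ge2$. Let $\tY:=\Y\X^\dag\X$, and suppose that $k:=\min\{d_1,\dots,d_{H-1}\}\le\min\{d_0,d_H,n\}$. Over weights $\W=(\W_1,\dots,\W_H)$ with $\W_i\in\R^{d_i\times d_{i-1}}$, the primal problem minimizes
\[
\Phi(\W):=\frac12\|\Y-\W_H\cdots\W_1\X\|_F^2+\gamma R(\W),\qquad
R(\W):=\frac1H\Big[\|\W_1\X\|_{\cS_H}^H+\sum_{i=2}^H\|\W_i\|_{\cS_H}^H\Big].
\]
The dual problem maximizes the concave function
\[
\Psi(\bLambda):=\frac12\|\Y\|_F^2-\frac12\sum_{j\le k}\sigma_j^2(\tY-\bLambda)
\quad\text{subject to}\quad \|\bLambda\|\le\gamma,\quad \Row(\bLambda)\subseteq\Row(\X).
\]
Let $\Z\in\R^{d_H\times n}$ have rank at most $k$, rows in $\Row(\X)$, and skinny SVD $\U\bSigma\V^T$. Its \emph{balanced factorization} is
\[
\W_H=[\U\bSigma^{1/H},\0],\qquad
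\W_i=\begin{bmatrix}\bSigma^{1/H}&\0\\ \0&\0\end{bmatrix}\ \ (1<i<H),\qquad
\W_1=\begin{bmatrix}\bSigma^{1/H}\V^T\\ \0\end{bmatrix}\X^\dag .
\]
Since $\V^T\X^\dag\X=\V^T$, these weights satisfy $\W_H\cdots\W_1\X=\Z$ and $R(\W)=\sum_j\sigma_j(\Z)$.

\begin{theorem}\label{thm:linear}
For every $\gamma\ge0$, the primal and dual optima are attained and equal. For every dual optimum $\bLambda^*$, the balanced factorization of $\svd_k(\tY-\bLambda^*)$ minimizes $\Phi$, with a suitable choice of the truncation if it is not unique.
\end{theorem}

This is~\cite[Theorem~2]{ZSS} without the hypothesis that $\gamma$ is below the least non-zero singular value of $\tY$. That paper handles non-unique truncations by a notational convention. Section~\ref{sec:examples} shows that the choice matters, and the proof in Appendix~\ref{app:linear} exhibits one that always works.

\head{Related Works.} The proof in~\cite{ZSS} reduces to a nuclear-norm problem, quotes its closed-form solution from~\cite{GLRM}, and verifies a saddle point through subdifferentials and tangent spaces. We keep its factorization, its optimal pair (extended to all $\gamma$), its completion of the square, and the two classical matrix inequalities it uses. The simplification is that these already certify optimality, so the reduction, the quoted solution and the saddle-point conditions can be dropped. For a different regularizer and dual, Wang, Ergen and Pilanci~\cite{WEP} show that deep linear networks can have a positive gap.

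\section{Our Techniques and Proof Sketches}

Theorem~\ref{thm:branch} uses techniques (a), (b) and (c), and Theorem~\ref{thm:linear} uses (d).

\head{(a) Extremal Ratio.} Fix a level $t$ strictly between the dual and primal values. Every network with risk at most $t$ exceeds the budget. Among these, let $\bv$ save the most risk below $t$ per unit of excess, and use this rate as the multiplier. The Lagrangian then equals $t$ at $\bv$ and is at least $t$ at every infeasible network.

\head{(b) One Exchange.} Because $t$ exceeds the dual value, $\bv$ does not minimize the Lagrangian. The Lagrangian is a sum over branches, so it can be lowered by changing a single branch. By (a), the resulting network $\bu$ is feasible.

\head{(c) Interpolation.} Weight $\bu$ and $\bv$ so that on average they use exactly the budget. Their average risk is then at most $t$. They differ only in one branch $i$, so passing from the average to an actual feasible network costs at most $\Delta_i/I$. This step is the rounding of~\cite{BS,ZSS}.

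\head{(d) Gap Identity.} Completing a square splits $\Phi(\W)-\Psi(\bLambda)$ into the slack in a H\"older bound and the slack in the Eckart--Young bound. Splitting each singular value of $\tY$ at $\gamma$ makes both slacks zero.

\section{Examples}\label{sec:examples}

These examples are not used in the proofs. In the first two, $\tau=1$ and $\cP$ is the point mass at $(x,y)=(1,1)$.

\head{Sharpness for Every Number of Branches.} This is a ReLU version of~\cite[Example~1]{UB}. Take $\cW_i=[0,1]$, $f_i(z;x)=(zx-\frac12)_+$, $h_i(z)=z$ and $K=1/(2I)$. Every feasible network outputs $0$, so $\inf(\mathbf P)=1$. We have $\cQ(\lambda)=\min\{1,\frac12+\lambda\}$, so $\sup(\mathbf D)=1-1/(4I)$. Finally, $\widehat f_i(z)=1-(z-\frac12)_+$ and $\widetilde f_i(z)=1-z/2$, so $\Delta_i=1/4$. Thus the upper bound in Theorem~\ref{thm:branch} is attained.

\head{No Optimal Multiplier.} Take $\cW_i=[0,\frac12]$, $f_i(z;x)=zx$, $h_i(z)=z^2$ and $K=0$. Then $\cQ(\lambda)<1$ for all $\lambda\ge0$, and $\cQ(\lambda)=1-1/(4\lambda)$ for $\lambda\ge1$. The hypotheses of Theorem~\ref{thm:branch} hold, but the dual supremum is not attained.

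\head{Ties in the Truncation.} Take $H=2$, $k=1$, $\gamma=1$, $\X=\diag(1,1)$ and $\Y=\diag(3,2)$. The matrix $\bLambda^*=\diag(1,0)$ has dual value $9/2$, and $\tY-\bLambda^*=\diag(2,2)$. The truncation $\diag(2,0)$ gives primal value $9/2$, so it and $\bLambda^*$ are optimal. The truncation $\diag(0,2)$ gives $13/2$.

\section{Conclusions}

The duality gap of a multi-branch network is controlled by two networks that differ in one branch and lie on opposite sides of the regularization budget. One maximization and one exchange find such a pair, and give the theorem of~\cite{ZSS} with the best constant. The argument relies on there being a single constraint, as there is in that theorem. We do not claim that it replaces the Shapley--Folkman lemma for several constraints. For deep linear networks, one identity gives both strong duality and the recovery of optimal weights.

\appendix

\section{Proof of Theorem~\ref{thm:branch}: Duality Gap of Multi-Branch Networks}\label{app:branch}

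Write the risk and the excess over the budget as
\[
G(\w):=\bbE\,\ell_\tau(\w;\x,y)=\frac1I\sum_{i=1}^I g_i(\w_{(i)}),\qquad
C(\w):=\frac1I\sum_{i=1}^I h_i(\w_{(i)})-K,
\]
where the formula for $G$ uses Assumption~\ref{ass:tau}. The function $C$ is continuous and convex. The loss is non-negative and continuous in $\w$, so $G$ is lower semicontinuous by Fatou's lemma.\footnote{Freezing the other branches shows that each $g_i$ is lower semicontinuous, so it has a minimizer. Both $\widehat f_i$ and $\widetilde f_i$ lie between $\min g_i$ and $g_i$. Hence they are finite and agree at that minimizer, which confirms that $\Delta_i\ge0$.} Let $P:=\inf(\mathbf P)$ and $D:=\sup(\mathbf D)=\sup_{\lambda\ge0}\inf_{\cW}(G+\lambda C)$. Taking $\lambda=0$ gives $D\ge\inf G\ge0$. Since $G+\lambda C\le G$ at feasible points, $D\le P<\infty$. If $D=P$ we are done, so fix any $t$ with $D<t<P$.

\head{Technique (a): Extremal Ratio.} The set $S:=\{\w\in\cW:G(\w)\le t\}$ is compact. It is non-empty because $\inf G\le D<t$, and $C>0$ on it because $t<P$. So the upper semicontinuous function $(t-G)/C$ attains its maximum $\lambda\ge0$ over $S$ at some $\bv$. Put $L:=G+\lambda C$. Then
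\begin{equation}\label{eq:key}
L(\bv)=t,\qquad\text{and}\qquad L(\w)\ge t\ \text{ whenever }C(\w)>0.
\end{equation}
The inequality holds in $S$ by the maximality of $\lambda$, and outside $S$ because there $G>t$.

\head{Technique (b): One Exchange.} Since $\inf L\le D<t$, some $\w\in\cW$ has $L(\w)<L(\bv)$. Up to a constant, $L$ is a sum of one term per branch, so some term, say the $i$-th, is smaller at $\w$ than at $\bv$. Let $\bu$ be $\bv$ with its $i$-th branch replaced by $\w_{(i)}$. Then $L(\bu)<t$, and \eqref{eq:key} forces $C(\bu)\le0$.

\head{Technique (c): Interpolation.} As $C(\bu)\le0<C(\bv)$, there is $\theta\in[0,1]$ with $\theta C(\bu)+(1-\theta)C(\bv)=0$. Hence
\begin{equation}\label{eq:avg}
\theta G(\bu)+(1-\theta)G(\bv)=\theta L(\bu)+(1-\theta)L(\bv)\le t.
\end{equation}
By convexity, $\theta\bu+(1-\theta)\bv$ is feasible. It agrees with $\bv$ except in its $i$-th branch $\z:=\theta\bu_{(i)}+(1-\theta)\bv_{(i)}$, and it stays feasible when $\z$ is replaced by any $\z'\in\cW_i$ with $h_i(\z')\le h_i(\z)$. With $B:=\sum_{j\ne i}g_j(\bv_{(j)})$, we obtain
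\begin{align*}
I\cdot P&\le B+\widehat f_i(\z)&&\text{(definition of $\widehat f_i$)}\\
&\le B+\widetilde f_i(\z)+\Delta_i&&\text{(definition of $\Delta_i$)}\\
&\le B+\theta g_i(\bu_{(i)})+(1-\theta)g_i(\bv_{(i)})+\Delta_i&&\text{(definition of $\widetilde f_i$)}\\
&\le I\cdot t+\Delta_{worst}.&&\text{(by \eqref{eq:avg})}
\end{align*}
Letting $t\downarrow D$ gives $P-D\le\Delta_{worst}/I$. \qed

\section{Proof of Theorem~\ref{thm:linear}: Strong Duality of Deep Linear Networks}\label{app:linear}

We use two classical facts. H\"older's inequality for Schatten norms~\cite[Chapter~IV]{Bhatia} gives
\[
\langle\bLambda,\A_H\cdots\A_1\rangle\le\|\bLambda\|\prod_{i=1}^H\|\A_i\|_{\cS_H}
\]
for matrices of compatible sizes. The Eckart--Young theorem~\cite{EY} says that every $\Z$ of rank at most $k$ satisfies $\|\M-\Z\|_F^2\ge\sum_{j>k}\sigma_j^2(\M)$, with equality exactly when $\Z$ is a truncation $\svd_k(\M)$.

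\head{Technique (d): Gap Identity.} Let $\W$ be arbitrary, let $\bLambda$ be dual feasible, and put $\Z:=\W_H\cdots\W_1\X$. The rows of $\Z$ lie in $\Row(\X)$, so $\langle\Y,\Z\rangle=\langle\tY,\Z\rangle$. Expanding the squares gives
\begin{equation}\label{eq:gap}
\Phi(\W)-\Psi(\bLambda)=\Big[\gamma R(\W)-\langle\bLambda,\Z\rangle\Big]
+\frac12\Big[\|\tY-\bLambda-\Z\|_F^2-\sum_{j>k}\sigma_j^2(\tY-\bLambda)\Big].
\end{equation}
The first bracket is non-negative by H\"older's inequality for the factors $\W_H,\dots,\W_2,\W_1\X$, followed by the arithmetic--geometric mean inequality. The second is non-negative by Eckart--Young, since $\Z$ has rank at most $k$.

Take a skinny SVD $\tY=\sum_{j\le r}s_j\bu_j\bv_j^T$ with $s_1\ge\dots\ge s_r>0$, and set
\[
\bLambda^\circ:=\sum_{j\le r}\min(s_j,\gamma)\,\bu_j\bv_j^T,\qquad
\Z^\circ:=\sum_{j\le\min(k,r)}(s_j-\gamma)_+\,\bu_j\bv_j^T .
\]
Both matrices have rows in $\Row(\X)$, and $\|\bLambda^\circ\|\le\gamma$. Let $\W^\circ$ be a balanced factorization of $\Z^\circ$. At $(\W^\circ,\bLambda^\circ)$ the first bracket vanishes, because
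\[
\langle\bLambda^\circ,\Z^\circ\rangle=\gamma\sum_{j\le\min(k,r)}(s_j-\gamma)_+=\gamma R(\W^\circ).
\]
The second vanishes because $\Z^\circ$ is a truncation $\svd_k(\tY-\bLambda^\circ)$. So $\W^\circ$ and $\bLambda^\circ$ are optimal and have equal values.

If $\bLambda^*$ is any dual optimum, then \eqref{eq:gap} is zero at $(\W^\circ,\bLambda^*)$, and so is its second bracket. By Eckart--Young, $\Z^\circ$ is a truncation $\svd_k(\tY-\bLambda^*)$, and we have shown that its balanced factorization minimizes $\Phi$. \qed

\end{document}
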